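# A short proof of the complexity bound for the smoothing moving balls approximation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Pong and Sze introduced a smoothing moving balls approximation method for difference-of-convex optimization under a conic constraint, and bounded the number of iterations it needs to reach an approximate Karush–Kuhn–Tucker point. We give a short proof of their theorem, for the same algorithm, under the same assumptions, and with constants no larger than theirs. The main observation is that two vectors in the optimality condition of the subproblem have a nonnegative inner product. This gives both the descent estimate and a bound on the multiplier. We also reprove their two theorems for convex problems, replacing the induction behind the local rate by a comparison of iterations $k$ and $\lfloor k/2\rfloor$.

**Key words.** Conic constraints, moving balls approximation, smoothing, iteration complexity

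**MSC codes.** 65Y20, 90C26, 90C55

## 1. Introduction

Conic constraints include nonlinear inequalities, second-order cone constraints and matrix inequalities, and so occur throughout control, finance and structural design. This paper concerns the difference-of-convex problem

$$
\min_{x\in\mathbb X}\ \psi(x):=f(x)+P_1(x)-P_2(x)\quad\text{s.t.}\quad G(x)\in\mathcal K, \tag{1.1}
$$

where $G$ maps between finite-dimensional real Hilbert spaces $\mathbb X$ and $\mathbb Y$. The standing hypotheses are those of [9].

**Assumption 1.1.**

1. The cone $\mathcal K\subseteq\mathbb Y$ is closed, convex and pointed, and $\operatorname{int}\mathcal K\ne\emptyset$.
2. The derivatives $\nabla f$ and $DG$ are Lipschitz on $\mathbb X$, with constants $L_f>0$ and $L_G\ge0$.
3. Both $P_1$ and $P_2$ are finite convex functions on $\mathbb X$.
4. A point $x^0$ with $G(x^0)\in\operatorname{int}\mathcal K$ is given, and $\Omega_0:=\{x:\psi(x)\le\psi(x^0),\ G(x)\in\mathcal K\}$ is bounded.
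5. Robinson's condition $0\in\operatorname{int}(G(x)+DG(x)\mathbb X-\mathcal K)$ holds at every $x\in\Omega_0$.

Since $\Omega_0$ is compact, (1.1) has a nonempty compact solution set $\Omega^*\subseteq\Omega_0$. We write $\psi^*$ for the optimal value.

The moving balls approximation (MBA) method of Auslender, Shefi and Teboulle [1] replaces each smooth inequality constraint by a ball. Its convergence was studied further in [3], the case of one constraint in [7], and a linesearch version for difference-of-convex objectives in [11]. Complexity bounds for a related scheme appear in [4]. Such bounds depend on the size of the subproblem multipliers. The usual proof that these are bounded is by contradiction and gives no estimate; see [11, Theorem 3.2].

Xu, Pong and Sze [9] rewrote the conic constraint as one nonsmooth inequality and applied MBA steps to increasingly accurate smoothings of it. Their main result, [9, Theorem 3.8], is a complexity bound for this method, called *s*MBA. Later work includes a penalty counterpart [10] and a Kurdyka–Łojasiewicz analysis of MBA-type methods [8]. We know of no other proof of the complexity bound.

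The proof in [9] has three preparatory stages:

- All trial points are confined to an enlargement of $\Omega_0$, by estimating the center and radius of each ball.
- Two three-point inequalities are derived from strong convexity of the Lagrangian.
- The multiplier is bounded by evaluating one of these at the center of the ball, and then bounding the radius from below in four cases.

We replace these stages by two observations. First, the optimality condition of the subproblem has the form

$$
w+ad+\lambda n=0,
$$

where $w$ is a combination of subgradients of the data, $a>0$, $d$ is the step, and $n$ is the gradient of the ball constraint at the new point. If $\lambda>0$, the step goes from inside the ball to its boundary, so $\langle n,d\rangle\ge0$. Hence $\lambda\|n\|\le\|w\|$. The same inner product gives the descent estimate.

Second, the gradient of the smoothed constraint obeys a Lipschitz estimate as soon as *one* of the two points lies in $\Omega_0$. Trial points therefore never need to be located. This estimate also replaces the separate lower quadratic bound that [9] uses for complementarity.

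From [9] we keep the constant $\eta$ of Lemma 2.5, its use together with (2.4) and the slack supplied by (2.2), and the choice of a good index between $\lceil K/2\rceil$ and $K$. All of these are proved below. Only textbook facts are quoted.

Section 2 collects the preliminary estimates, and Section 3 proves the complexity bound. Section 4, which is not needed for that bound, treats convex problems. Section 5 contains closing comments.

## 2. Notation and preliminaries

### 2.1. Notation

Let $\mathcal K^\circ$ be the polar cone of $\mathcal K$. Fix a compact base $\mathcal B$ of $\mathcal K^\circ$, that is, a compact convex set with $0\notin\mathcal B$ and $\mathcal K^\circ=\bigcup_{t\ge0}t\mathcal B$. Put

$$
\sigma_{\mathcal B}(y):=\max_{u\in\mathcal B}\langle u,y\rangle,\qquad
M_{\mathcal B}:=\max_{u\in\mathcal B}\|u\|,\qquad
M_G:=\max_{x\in\Omega_0}\|DG(x)\|.
$$

By the bipolar theorem, $y\in\mathcal K$ exactly when $\sigma_{\mathcal B}(y)\le0$. If $y\in\operatorname{int}\mathcal K$, then $\langle u,y+\varepsilon u\rangle\le0$ for each $u\in\mathcal B$ and small $\varepsilon>0$, so $\sigma_{\mathcal B}(y)<0$.

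A finite convex function has bounded subgradients on compact sets [5, Theorem 24.7]. Hence

$$
M:=\sup\{\|\zeta+\nabla f(x)-\xi\|:\ x,z\in\Omega_0,\ \zeta\in\partial P_1(z),\ \xi\in\partial P_2(x)\}<\infty .
$$

### 2.2. Smoothing the support function

The next hypothesis is [9, Assumption 2.4], which builds on the framework of [2].

**Assumption 2.1.** There are constants $\alpha_1\ge0$ and $\alpha_2,\alpha_3,\alpha_4>0$, and convex differentiable functions $h_\mu:\mathbb Y\to\mathbb R$ for $\mu>0$, such that $\nabla h_\mu$ is $(\alpha_1+\alpha_2/\mu)$-Lipschitz and

$$
\sigma_{\mathcal B}\le h_\mu\le\sigma_{\mathcal B}+\alpha_3\mu, \tag{2.1}
$$

$$
h_{\mu'}\le h_\mu-\alpha_4(\mu-\mu')\qquad(0<\mu'<\mu). \tag{2.2}
$$

Assumptions 1.1 and 2.1 are in force from now on. Set $g_\mu:=h_\mu\circ G$. By (2.1), $g_\mu(x)\le0$ implies $G(x)\in\mathcal K$, and $g_\mu(x^0)<0$ for small $\mu$. Fix any $\mu_0>0$ with $g_{\mu_0}(x^0)<0$.

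**Lemma 2.2.** *Let $x\in\mathbb X$, $\mu>0$ and $u=\nabla h_\mu(G(x))$. Then $u\in\mathcal B$, and*

$$
g_\mu(x)+\langle u,y-G(x)\rangle\le\sigma_{\mathcal B}(y)+\alpha_3\mu\qquad\forall y\in\mathbb Y. \tag{2.3}
$$

*In particular, taking $y=0$,*

$$
-\langle u,G(x)\rangle\le\alpha_3\mu-g_\mu(x). \tag{2.4}
$$

*Proof.* By convexity, the left side of (2.3) is at most $h_\mu(y)$, so (2.1) gives (2.3). Replace $y$ by $ty$, divide by $t$, and let $t\to\infty$. We get $\langle u,y\rangle\le\sigma_{\mathcal B}(y)$ for all $y$, so $u\in\mathcal B$ by separation. ∎

In the next lemma the point $z$ is unrestricted.

**Lemma 2.3.** *Let $\Lambda:=\frac43\big(\mu_0M_{\mathcal B}L_G+(\alpha_1\mu_0+\alpha_2)M_G^2\big)$. For $x\in\Omega_0$, $z\in\mathbb X$ and $0<\mu\le\mu_0$,*

$$
\|\nabla g_\mu(z)-\nabla g_\mu(x)\|\le\frac{\Lambda}{\mu}\|z-x\|, \tag{2.5}
$$

$$
|g_\mu(z)-g_\mu(x)-\langle\nabla g_\mu(x),z-x\rangle|\le\frac{\Lambda}{2\mu}\|z-x\|^2. \tag{2.6}
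$$

*Proof.* Write $t=\|z-x\|$, $\ell=\alpha_1+\alpha_2/\mu$ and $e=\|\nabla h_\mu(G(z))-\nabla h_\mu(G(x))\|$. Adding and subtracting $DG(x)^*\nabla h_\mu(G(z))$ bounds the left side of (2.5) by

$$
T:=M_{\mathcal B}L_Gt+M_Ge .
$$

We have $e\le\ell\|G(z)-G(x)\|\le\ell t(M_G+L_Gt/2)$. Multiplying by $e$ and using $e\le2M_{\mathcal B}$ gives $e^2\le\ell tT$. Therefore

$$
M_Ge\le\sqrt{\ell M_G^2tT}\le\ell M_G^2t+T/4 .
$$

It follows that $T\le\frac43(M_{\mathcal B}L_G+\ell M_G^2)t\le\Lambda t/\mu$, which is (2.5). Integrating along the segment from $x$ to $z$ gives (2.6). ∎

### 2.3. Optimality condition

**Definition 2.4** ([9, Definition 2.8]). A feasible point $x$ is an *$(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point* of (1.1) if some feasible $z$ and some $v\in\mathcal K^\circ$ satisfy

$$
\operatorname{dist}\big(0,\partial P_1(x)-\partial P_2(z)+\nabla f(x)+DG(x)^*v\big)\le\epsilon_1,
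$$

$$
-\langle v,G(x)\rangle\le\epsilon_2,\qquad\|x-z\|\le\epsilon_3 .
$$

Robinson's condition enters only through the following fact; compare [9, Lemma 2.9].

**Lemma 2.5.** *There is $\eta>0$ such that $\max\{\|DG(x)^*u\|^2,\,-\langle u,G(x)\rangle\}\ge\eta$ for all $(x,u)\in\Omega_0\times\mathcal B$.*

*Proof.* The maximum is continuous and nonnegative on a compact set, so it suffices to show that it never vanishes. If it vanished at $(x,u)$, then $\langle u,\cdot\rangle$ would be nonnegative on $G(x)+DG(x)\mathbb X-\mathcal K$, which is a neighborhood of $0$. This forces $u=0$, whereas $0\notin\mathcal B$. ∎

## 3. The smoothing moving balls approximation method

### 3.1. Algorithm

Below is [9, Algorithm 3.1], with the trial parameters $L_f^{k,i}$ and $L_g^{k,j}$ renamed $a$ and $b$.

**Algorithm 3.1** (*s*MBA).

**Step 1.** Take $\tau_1,\tau_2>0$, $0<\check L\le\hat L$, and $x^0,\mu_0$ as above. Put $k=0$.

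**Step 2.** Pick any $\xi^k\in\partial P_2(x^k)$ and any $a,b\in[\check L,\hat L]$.

**Step 3.** Compute the minimizer $x^+$ and a Lagrange multiplier $\lambda\ge0$ of

$$
\begin{aligned}
\min_z\quad& P_1(z)+\langle\nabla f(x^k)-\xi^k,z-x^k\rangle+\frac a2\|z-x^k\|^2\\
\text{s.t.}\quad& q(z):=g_{\mu_k}(x^k)+\langle\nabla g_{\mu_k}(x^k),z-x^k\rangle+\frac{b}{2\mu_k}\|z-x^k\|^2\le0 .
\end{aligned} \tag{3.1}
$$

**Step 4.** If $g_{\mu_k}(x^+)>0$, double $b$ and return to Step 3. Otherwise, test whether

$$
\psi(x^+)\le\psi(x^k)-\frac12\Big(\tau_1+\frac{\tau_2\lambda}{\mu_k}\Big)\|x^+-x^k\|^2. \tag{3.2}
$$

If this fails, double both $a$ and $b$ and return to Step 3.

**Step 5.** Accept $x^{k+1}=x^+$ and $\lambda_{k+1}=\lambda$. Pick $\mu_{k+1}\in(0,\mu_k)$, increase $k$ by one, and return to Step 2.

When discussing one iteration, we abbreviate

$$
x=x^k,\qquad\mu=\mu_k,\qquad d=x^+-x,\qquad n=\nabla q(x^+)=\nabla g_\mu(x)+\frac b\mu d .
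$$

If $g_\mu(x)<0$, then $x$ is a Slater point of the strongly convex problem (3.1). So $x^+$ exists and is unique, and a multiplier exists. By the Kuhn–Tucker theorem [5, Corollary 28.2.1 and Theorem 28.3], every multiplier satisfies

$$
w+ad+\lambda n=0,\qquad\lambda q(x^+)=0 \tag{3.3}
$$

for some $w\in\partial P_1(x^+)+\nabla f(x)-\xi^k$. The next lemma is the core of the proof.

**Lemma 3.1** (One trial step). *If $g_\mu(x)<0$, then*

$$
\psi(x^+)\le\psi(x)-\frac12\Big(2a-L_f+\frac{\lambda b}{\mu}\Big)\|d\|^2, \tag{3.4}
$$

$$
\lambda^2\Big(\|\nabla g_\mu(x)\|^2-\frac{2b}{\mu}g_\mu(x)\Big)\le\|w\|^2. \tag{3.5}
$$

*Proof.* If $\lambda>0$, then $q(x^+)=0$, that is, $\langle\nabla g_\mu(x),d\rangle+\frac b{2\mu}\|d\|^2=-g_\mu(x)$. Expanding the definition of $n$ then gives

$$
\langle n,d\rangle=\frac b{2\mu}\|d\|^2-g_\mu(x)>0,\qquad
\|n\|^2=\|\nabla g_\mu(x)\|^2-\frac{2b}\mu g_\mu(x).
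$$

Hence $\|w\|^2=\|ad+\lambda n\|^2\ge\lambda^2\|n\|^2$, which is (3.5). For $\lambda=0$, (3.5) is trivial.

In both cases, $\lambda\langle n,d\rangle\ge\frac{\lambda b}{2\mu}\|d\|^2$. Convexity of $P_1$ and $P_2$, smoothness of $f$, and (3.3) give

$$
\psi(x^+)-\psi(x)\le\langle w,d\rangle+\frac{L_f}2\|d\|^2=-\Big(a-\frac{L_f}2\Big)\|d\|^2-\lambda\langle n,d\rangle ,
$$

and (3.4) follows. ∎

The linesearch is now handled by the usual count, as in [11, Lemma 2.4]. Define

$$
A_f:=\max\Big\{1,\frac{L_f+\tau_1}{\check L}\Big\},\qquad
A_g:=\max\Big\{1,\frac{\tau_2}{\check L},\frac{\Lambda}{\check L}\Big\},\qquad
L:=3\hat LA_fA_g .
$$

Also put $\nu_0:=-g_{\mu_0}(x^0)$ and $\nu_k:=\alpha_4(\mu_{k-1}-\mu_k)$ for $k\ge1$.

**Lemma 3.2** (Well-definedness). *For every $k$, we have $x^k\in\Omega_0$ and $-g_{\mu_k}(x^k)\ge\nu_k>0$. Iteration $k$ rejects at most $\log_2(2A_fA_g)$ trials, and its accepted parameters satisfy*

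$$
a,b\ge\check L,\qquad a+L_f\le L,\qquad b+\Lambda\le L. \tag{3.6}
$$

*Proof.* The first assertion holds for $k=0$. Suppose it holds for $k$. Let $i,j\ge0$ be the least integers with $2^{i+1}\ge A_f$ and $2^j\ge A_g$, so that $2^{i+j}\le2A_fA_g$.

Every rejection doubles $b$, so after $j$ rejections $b\ge\max\{\Lambda,\tau_2\}$. From then on, (2.6) gives $g_\mu(x^+)\le q(x^+)\le0$, so every rejection also doubles $a$. After $i$ further rejections, $2a\ge L_f+\tau_1$, and (3.4) implies (3.2).

Thus there are at most $i+j$ rejections, and $a,b\le2^{i+j}\hat L\le2L/3$. Since $L_f,\Lambda\le L/3$, we obtain (3.6).

The accepted point satisfies $g_{\mu_k}(x^{k+1})\le0$ and $\psi(x^{k+1})\le\psi(x^k)$. Hence $x^{k+1}\in\Omega_0$, and (2.2) gives $g_{\mu_{k+1}}(x^{k+1})\le-\nu_{k+1}$. ∎

### 3.2. Complexity analysis

As in [9], the smoothing parameters must vanish, but not too quickly.

**Assumption 3.3.** The positive, strictly decreasing sequence $\{\mu_k\}$ tends to $0$, and $S_K:=\sum_{k=\lceil K/2\rceil}^K\mu_k\to\infty$.

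Under this assumption,

$$
\gamma:=\inf_{k\ge0}\frac{\max\{\nu_k,\ \eta-\alpha_3\mu_k\}}{\mu_k}>0,
$$

because the terms are positive and tend to $+\infty$.

**Proposition 3.4** (Multiplier bound). *Under Assumption 3.3, for every $k$,*

$$
\lambda_{k+1}\le\bar\lambda:=\frac{M}{\sqrt{\min\{\eta,\,2\check L\gamma\}}}.
$$

*Proof.* At an accepted step, $x,x^+\in\Omega_0$, so $\|w\|\le M$. By (3.5), it suffices to show that $\|\nabla g_\mu(x)\|^2\ge\eta$ or $-g_\mu(x)\ge\gamma\mu$.

If the first inequality fails, Lemma 2.5 with $u=\nabla h_\mu(G(x))$ and (2.4) give $-g_\mu(x)\ge\eta-\alpha_3\mu$. Since also $-g_\mu(x)\ge\nu_k$, the second inequality holds. ∎

To state the main theorem, put $\delta_k:=\psi(x^k)-\psi^*$ and

$$
v^{k+1}:=\lambda_{k+1}\nabla h_{\mu_k}(G(x^{k+1})),
$$

$$
\rho_{k+1}:=\operatorname{dist}\big(0,\ \partial P_1(x^{k+1})-\partial P_2(x^k)+\nabla f(x^{k+1})+DG(x^{k+1})^*v^{k+1}\big).
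$$

**Theorem 3.5** (Complexity for nonconvex problems). *Let Assumptions 1.1, 2.1 and 3.3 hold, and set*

$$
C_1:=2L^2\Big(\frac{\mu_0}{\tau_1}+\frac{\bar\lambda}{\tau_2}\Big),\qquad C_2:=\frac L{\tau_2}.
$$

*Then $G(x^k)\in\mathcal K$ and $v^{k+1}\in\mathcal K^\circ$ for all $k$. For each integer $K\ge0$, some integer $k\in[\lceil K/2\rceil,K]$ satisfies*

$$
\rho_{k+1}^2\le\frac{C_1\delta_0}{S_K}, \tag{3.7}
$$

$$
\|x^{k+1}-x^k\|^2\le\frac{2\delta_0}{\tau_1S_K}\,\mu_{\lceil K/2\rceil}, \tag{3.8}
$$

$$
-\langle v^{k+1},G(x^{k+1})\rangle\le\Big(\alpha_3\bar\lambda+\frac{C_2\delta_0}{S_K}\Big)\mu_{\lceil K/2\rceil}. \tag{3.9}
$$

*Proof.* The two inclusions follow from Lemmas 3.2 and 2.2.

The decreases $\delta_k-\delta_{k+1}$ for $\lceil K/2\rceil\le k\le K$ sum to at most $\delta_0$. So one of these indices satisfies $\delta_k-\delta_{k+1}\le\mu_k\delta_0/S_K$. For this $k$, (3.2) gives

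$$
\Big(\tau_1+\frac{\tau_2\lambda}\mu\Big)\|d\|^2\le\frac{2\mu\delta_0}{S_K}. \tag{3.10}
$$

Since $\mu\le\mu_{\lceil K/2\rceil}$, this proves (3.8).

The set in the definition of $\rho_{k+1}$ contains $w+\nabla f(x^+)-\nabla f(x)+\lambda\nabla g_\mu(x^+)$. By (3.3), this vector equals

$$
\big(\nabla f(x^+)-\nabla f(x)-ad\big)+\lambda\Big(\nabla g_\mu(x^+)-\nabla g_\mu(x)-\frac b\mu d\Big).
$$

By (2.5) and (3.6), its norm is at most $L(1+\lambda/\mu)\|d\|$. The Cauchy–Schwarz inequality, (3.10) and Proposition 3.4 now give

$$
\rho_{k+1}^2\le L^2\Big(\frac1{\tau_1}+\frac{\lambda}{\tau_2\mu}\Big)\Big(\tau_1+\frac{\tau_2\lambda}\mu\Big)\|d\|^2\le\frac{C_1\delta_0}{S_K}.
$$

Finally, use (2.4) at $x^+$ together with $\lambda q(x^+)=0$, and then (2.6) and (3.6):

$$
-\langle v^{k+1},G(x^+)\rangle\le\alpha_3\lambda\mu+\lambda\big(q(x^+)-g_\mu(x^+)\big)\le\alpha_3\bar\lambda\mu+\frac{L\lambda}{2\mu}\|d\|^2 .
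$$

By (3.10), the last term is at most $C_2\mu\delta_0/S_K$. This proves (3.9). ∎

**Corollary 3.6.** *Let $\mu_k=\mu_0(k+1)^{-r}$ with $0<r<1$, and let $\epsilon_1,\epsilon_2\in(0,1]$. Then Algorithm 3.1 produces an $(\epsilon_1,\epsilon_2,\epsilon_1\sqrt{\epsilon_2})$-KKT point within $O\big(\max\{\epsilon_1^{-2/(1-r)},\epsilon_2^{-1/r}\}\big)$ iterations.*

*Proof.* Insert $S_K\ge\frac12\mu_0(K+1)^{1-r}$ and $\mu_{\lceil K/2\rceil}\le2^r\mu_0(K+1)^{-r}$ into (3.7)–(3.9). Then take $(x,z,v)=(x^{k+1},x^k,v^{k+1})$ in Definition 2.4. ∎

**Remark 3.7** (Comparison of constants). Theorem 3.8 of [9] asserts (3.7)–(3.9) with $\bar\lambda$, $C_1$ and $C_2$ replaced by

$$
M_\lambda,\qquad\bar M_1=16M_L^2\max\{\mu_0/\tau_1,\,M_\lambda/\tau_2\},\qquad\bar M_2=(M_L+\mu_0L_GM_{\mathcal B})/\tau_2 .
$$

We check that our constants are no larger. The $\eta$ of [9] is admissible in Lemma 2.5, so we may use it.

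(i) In [9], $M_L=4\hat LA_f\max\{1,\tau_2/\check L,\mu_0L_{\mu_0}/\check L\}$, where $L_{\mu_0}\ge M_{\mathcal B}L_G+(\alpha_1+\alpha_2/\mu_0)M_G^2$. Thus $3\Lambda\le4\mu_0L_{\mu_0}$, and so $L\le M_L$.

(ii) The constant $M_\lambda$ is a sum of two nonnegative terms. The first is at least $M/\bar\eta$, where

$$
\bar\eta^2=\min\Big\{\eta,\ 2\check L\alpha_3,\ 2\check L\min_{0\le k\le\bar t}\frac{\nu_k}{\mu_k}\Big\}
$$

and $\bar t$ is the first positive index with $\mu_{\bar t}<\eta/(2\alpha_3)$. The $k$th term defining $\gamma$ is at least $\nu_k/\mu_k$, and it exceeds $\alpha_3$ when $k\ge\bar t$. Hence $\min\{\eta,2\check L\gamma\}\ge\bar\eta^2$, and so $\bar\lambda\le M_\lambda$.

Consequently $C_1\le\bar M_1/4$ and $C_2\le\bar M_2$. Theorem 3.5 therefore implies [9, Theorem 3.8] exactly as stated there.

## 4. *s*MBA for convex problems

We now reprove [9, Theorems 4.3 and 4.5].

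**Assumption 4.1.** The function $f$ is convex, $P_2=0$, and $G(tx+(1-t)z)-tG(x)-(1-t)G(z)\in\mathcal K$ for all $x,z\in\mathbb X$ and $t\in[0,1]$.

Define

$$
M_1:=\frac{L(\mu_0+\bar\lambda)}2,\qquad M_2:=\frac{2\alpha_3}{\check L},\qquad M_3:=\frac{2\max\{0,L_f-\check L\}}{\tau_1\check L}.
$$

Here $M_2$ and $M_3$ are the constants of [9], and $M_1$ is at most its counterpart by Remark 3.7. The next estimate is a summed form of [9, Lemma 4.2], which we derive directly from (3.3).

**Lemma 4.2.** *Under Assumptions 3.3 and 4.1, for $z\in\Omega^*$ and $0\le m\le K$,*

$$
\|x^{K+1}-z\|^2+\frac{\delta_{K+1}}{M_1}\sum_{k=m}^K\mu_k\le\|x^m-z\|^2+M_2\sum_{k=m}^K\mu_k^2+M_3\delta_m. \tag{4.1}
$$

*Proof.* Consider the accepted step at iteration $k$, and let $u=\nabla h_\mu(G(x))\in\mathcal K^\circ$. The function $\langle u,G(\cdot)\rangle$ is convex, so (2.3) with $y=G(z)$ gives

$$
g_\mu(x)+\langle\nabla g_\mu(x),z-x\rangle\le\alpha_3\mu .
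$$

Put $V=\|x-z\|^2-\|x^+-z\|^2$. Then $2\langle d,z-x^+\rangle=V-\|d\|^2$, and

$$
\langle n,z-x^+\rangle=q(z)-q(x^+)-\frac b{2\mu}\|z-x^+\|^2\le\alpha_3\mu+\frac b{2\mu}V-q(x^+).
$$

Convexity of $f$ and $P_1$ and smoothness of $f$ give $\delta_{k+1}\le\langle w,x^+-z\rangle+\frac{L_f}2\|d\|^2$. Substituting (3.3), we obtain

$$
2\delta_{k+1}\le\Big(a+\frac{\lambda b}\mu\Big)V+2\alpha_3\lambda\mu+(L_f-a)\|d\|^2 .
$$

Divide by $a+\lambda b/\mu$, which lies between $\check L\max\{1,\lambda/\mu\}$ and $2M_1/\mu$. Since $\|d\|^2\le2(\delta_k-\delta_{k+1})/\tau_1$ by (3.2), we get

$$
\frac{\mu_k\delta_{k+1}}{M_1}\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+M_2\mu_k^2+M_3(\delta_k-\delta_{k+1}).
$$

Sum from $m$ to $K$ and use $\delta_{k+1}\ge\delta_{K+1}\ge0$. ∎

**Theorem 4.3** (Complexity for convex problems). *Under Assumptions 3.3 and 4.1, for every $K\ge0$,*

$$
\delta_{K+1}\le\frac{M_1}{S_K}\Big(M_2\sum_{k=\lceil K/2\rceil}^K\mu_k^2+M_3\delta_0+\operatorname{diam}(\Omega_0)^2\Big).
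$$

*If also $\sum_k\mu_k^2<\infty$, then $x^k$ converges to a point $x^*\in\Omega^*$.*

*Proof.* The bound follows from (4.1) with $m=\lceil K/2\rceil$. The sum of squares in it is at most $\mu_{\lceil K/2\rceil}S_K$, so $\delta_k\to0$. Hence $\{x^k\}\subseteq\Omega_0$ has a cluster point $x^*\in\Omega^*$. By (4.1), for every $m$,

$$
\limsup_{K\to\infty}\|x^K-x^*\|^2\le\|x^m-x^*\|^2+M_2\sum_{k\ge m}\mu_k^2+M_3\delta_m .
$$

If $\sum_k\mu_k^2<\infty$, the right side tends to $0$ along a subsequence. ∎

For the local rate we use an idea from the analysis of restart schemes (see, e.g., [6]): apply a global bound on a block of iterations, and feed the result back through the growth condition. Here the blocks occur only in the proof.

**Theorem 4.4** (Local rate under Hölderian growth). *Let Assumptions 3.3 and 4.1 hold. Suppose that $c_1(k+1)^{-r}\le\mu_k\le c_2(k+1)^{-r}$ for large $k$, where $c_1,c_2>0$ and $\frac12<r<1$. Suppose also that, for some $\kappa,\epsilon>0$ and $\theta\in(0,1)$,*

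$$
\operatorname{dist}(x,\Omega^*)\le\kappa(\psi(x)-\psi^*)^{1-\theta}
$$

*whenever $x\in\Omega_0$, $\operatorname{dist}(x,\Omega^*)\le\epsilon$ and $\psi(x)\le\psi^*+\epsilon$. Then $x^k\to x^*\in\Omega^*$ and $\|x^k-x^*\|=O(k^{-s})$, where*

$$
s:=\begin{cases}r-\frac12,&\theta\le\frac12,\\[3pt]
\min\Big\{r-\frac12,\ \dfrac{(1-r)(1-\theta)}{2\theta-1}\Big\},&\theta>\frac12.\end{cases}
$$

*Proof.* Convergence follows from Theorem 4.3. Put

$$
E_k:=\operatorname{dist}(x^k,\Omega^*)^2+M_2\sum_{i\ge k}\mu_i^2+M_3\delta_k,\qquad e_k:=(k+1)^{2s}E_k .
$$

In (4.1), let $z$ be a point of $\Omega^*$ nearest to $x^m$, so that the right side is at most $E_m$. Letting $K\to\infty$ gives $\|x^*-z\|^2\le E_m$, and hence $\|x^m-x^*\|\le2\sqrt{E_m}$. It therefore suffices to show that $\{e_k\}$ is bounded.

Below, $C$ denotes constants independent of $k$. Taking instead $m=\lfloor k/2\rfloor$ and $K=k-1$ gives, for large $k$,

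$$
\delta_k\le\frac{2M_1E_{\lfloor k/2\rfloor}}{k\mu_{k-1}}\le Ck^{-(2s+1-r)}e_{\lfloor k/2\rfloor}.
$$

Let $p:=2s/(2s+1-r)\in(0,1)$. The definition of $s$ ensures that $p\le2(1-\theta)$ and $2s\le2r-1$. For large $k$, the growth condition applies to $x^k$ and $\delta_k\le1$. Thus

$$
E_k\le(\kappa^2+M_3)\delta_k^{\,p}+Ck^{1-2r}\le Ck^{-2s}\big(1+e_{\lfloor k/2\rfloor}^{\,p}\big).
$$

After enlarging $C$, we have $e_k\le C(1+e_{\lfloor k/2\rfloor}^{\,p})$ for all $k\ge0$. So $H_N:=\max_{k\le N}e_k$ satisfies $H_N\le C(1+H_N^p)$. Since $p<1$, the numbers $H_N$ are bounded. ∎

## 5. Concluding remarks

The complexity bound for *s*MBA follows from the optimality condition (3.3), one Lipschitz estimate and one compactness argument. Two features of the multiplier bound deserve comment.

**Dependence on the data.** The constant $\bar\lambda$ involves neither $\hat L,\tau_1,\tau_2$ nor the smoothness constants $L_f,L_G,\alpha_1,\alpha_2$. The reason is that (3.5) needs no upper bound on $a$ or $b$. As in [9], the bound does involve $\eta$, which comes from compactness and is not explicit in general.

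**The role of a single constraint.** For subproblems with several balls, each active normal still has a nonnegative inner product with the step. What is special to one ball is that $\|n\|$ is the same at every boundary point. It can therefore be computed from data at $x^k$, without knowing where the step ends.
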